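# Universal Halting Times for Gradient Flow on Matrix Factorization with Random Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experiments by Sagun, Trogdon and LeCun suggest that the halting time of a gradient method on a random nonconvex problem is universal: once centered and scaled, its law does not depend on the distribution of the data. Limit laws of this kind have been proved for eigenvalue algorithms and linear solvers but, to our knowledge, not for a nonconvex training problem. In this paper, we prove them for gradient flow (GF) on symmetric matrix factorization. For every fixed width we determine the limit law in every regime of vanishing tolerance. It is Gaussian at coarse tolerance and the reciprocal of an Airy gap at fine tolerance. In between, it is the hitting time of a random curve given by a Fredholm determinant. These laws depend on neither the distribution of the data nor that of the initialization. We also obtain limit laws for widths proportional to the dimension, and a Gumbel-type law at full width.

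## I. Introduction

How long does training take when the data are random? Worst-case bounds say little about this question, because the *halting time*, the first time at which a prescribed accuracy is reached, is a random variable. Sagun, Trogdon and LeCun [1] measured its distribution for gradient methods on spin glasses and neural networks, following similar experiments in numerical analysis [2], [3]. After centering and scaling, the histograms did not change when the input distribution was changed. They fell into two classes, one Gaussian-like and one Gumbel-like. This raises the problem of proving such *universality* for the training of a nonconvex model, and of identifying the limit laws.

One line of work obtains limit laws in numerical linear algebra. Deift and Trogdon [4], [5] show that the time needed by several algorithms to find an extreme eigenvalue is governed by the reciprocal of the extreme eigenvalue gap. Their theorems require a tolerance polynomially below the eigenvalue spacing. Paquette and Trogdon [6] prove Gaussian fluctuations for conjugate gradient and MINRES.

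A second line of work treats learning problems at leading order. The halting time of first-order methods on random least squares concentrates at a deterministic value [7]. Deterministic high-dimensional descriptions are also available for nonconvex gradient descent [8] and for matrix factorization [9], [10]. These results do not identify the fluctuations measured in [1]. In physics, Fyodorov, Perret and Schehr [11] relate the averaged late-time dynamics of the Gaussian two-spin model to the edge of the spectrum.

In this paper, we solve the problem for GF on the factorization $Y\approx UU^\top$, where $Y$ is a random $n\times n$ matrix and $U$ has $r$ columns. For a tolerance $\varepsilon\to0$ on the excess loss, the results are as follows.

| Width | Tolerance | Order of the halting time | Limit law |
|---|---|---|---|
| $r$ fixed | $\varepsilon\gg n^{-2/3}$ | $1/\varepsilon$ | Gaussian |
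| $r$ fixed | $\varepsilon\asymp n^{-2/3}$ | $n^{2/3}$ | functional of the Airy process |
| $r$ fixed | $\varepsilon\ll n^{-2/3}$ | $n^{2/3}\log(n^{-2/3}/\varepsilon)$ | reciprocal Airy gap |
| $r/n\to\rho\in(0,1)$ | $\varepsilon\asymp n^{-1}$ | $n$ | functional of the sine process |
| $r/n\to\rho\in(0,1)$ | $\varepsilon\ll n^{-1}$ | $n\log(n^{-1}/\varepsilon)$ | reciprocal bulk gap |
| $r=n$ | $\varepsilon\ge\exp(-n^{1/20})$ | $\log(n/\varepsilon)$ | Gumbel-type |

Both classes reported in [1] therefore occur in a single model. When $r=1$, the direction of $U$ follows a continuous-time power method, and the third row is the counterpart of [4], [5]. The remaining cases appear to be new. The two rows for proportional width are proved for Wigner data and Gaussian initialization. All other rows also cover sample covariance data and non-Gaussian initialization. We do not treat the deep networks or the three-spin model simulated in [1].

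Section II expresses the excess loss through a determinant and lists the random matrix results that we use. Section III states and proves the limit laws, and Section IV concludes.

*Notations*: We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius (Hilbert–Schmidt) norm and inner product, and $s_{\min}$ for the smallest singular value. Limits are taken as $n\to\infty$. Convergence in distribution is denoted by $\Rightarrow$, and "whp" means with probability tending to one. The symbols $O_P$ and $o_P$ denote stochastic orders.

## II. Preliminaries: Halting Time of Gradient Flow on Matrix Factorization

Let $Y=\Phi\,\mathrm{diag}(\lambda_i)\,\Phi^\top$ with $\Phi$ orthogonal and $\lambda_1\ge\dots\ge\lambda_n>0$. For $U\in\mathbb R^{n\times r}$ with $r\le n$, consider
$$
\mathcal L(U)=\tfrac14\|Y-UU^\top\|_F^2,\qquad \dot U=(Y-UU^\top)U,\qquad U(0)=U_0 .
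$$
The minimum of $\mathcal L$ is $\frac14\sum_{i>r}\lambda_i^2$. The excess loss and the halting time are
$$
\mathcal E(t)=\mathcal L(U(t))-\min\mathcal L,\qquad T=\inf\{t\ge0:\mathcal E(t)\le\varepsilon\}.
$$
Since $\mathcal E$ is continuous and nonincreasing,
$$
T\le t\iff\mathcal E(t)\le\varepsilon. \tag{1}
$$

### A. Closed-form solution and a determinant formula

The product $W=UU^\top$ solves the Riccati equation $\dot W=YW+WY-2W^2$. We use the following known solution; see [12] and Min and Vidal [13, Proposition 1].

**Proposition 1.** *For all $t\ge0$,*
$$
W(t)=e^{tY}U_0\big(I+U_0^\top Y^{-1}(e^{2tY}-I)U_0\big)^{-1}U_0^\top e^{tY}. \tag{2}
$$

*Proof.* The matrix being inverted is positive definite and has derivative $2U_0^\top e^{2tY}U_0$. Hence the right-hand side satisfies the Riccati equation, and it equals $U_0U_0^\top$ at $t=0$. ∎

Split $Z=\Phi^\top U_0$ into its first $r$ rows $Z_1$ and its remaining rows $Z_2$. When $Z_1$ is invertible, index the rows of $Z_2Z_1^{-1}$ by $1\le i\le n-r$ and its columns by $1-r\le j\le0$. Define
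$$
B_{ij}(t)=(Z_2Z_1^{-1})_{ij}\sqrt{\lambda_{r+j}/\lambda_{r+i}}\;e^{-t(\lambda_{r+j}-\lambda_{r+i})},
$$
$$
h(t)=-\tfrac12\tfrac{d}{dt}\log\det(I+B^\top B)=-\big\langle\dot B,\,B(I+B^\top B)^{-1}\big\rangle. \tag{3}
$$

**Lemma 2.** *Let $r<n$, and suppose that $\omega:=e^{-2\lambda_nt}\max\{1,\lambda_1/s_{\min}(U_0)^2\}\le\frac12$. Then*
$$
\Big|\mathcal E(t)-\frac{\lambda_r}{2}h(t)\Big|\le\|\dot B(t)\|_F^2+2n\lambda_1^2\omega,\qquad h(t)\ge(\lambda_r-\lambda_{r+1})\frac{\|B(t)\|_F^2}{1+\|B(t)\|_F^2}. \tag{4}
$$

*Proof.* We work in the eigenbasis of $Y$.

**Reduction to a projection**: Let $F=Y^{-1/2}e^{tY}U_0$, $O=F(F^\top F)^{-1/2}$ and $Q=OO^\top$. By (2), $W=Y^{1/2}O(I+E)^{-1}O^\top Y^{1/2}$, where
$$
E=(F^\top F)^{-1/2}(I-U_0^\top Y^{-1}U_0)(F^\top F)^{-1/2}.
$$
Since $F^\top F\succeq e^{2\lambda_nt}U_0^\top Y^{-1}U_0$, we have $\|E\|\le\omega$. Thus $\|W-Y^{1/2}QY^{1/2}\|\le2\lambda_1\omega$. Replacing $W$ by $Y^{1/2}QY^{1/2}$ therefore changes the loss by at most $2n\lambda_1^2\omega$. Call the resulting excess loss $\mathcal E_Q$.

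**Loss of the projection**: Put $d_k=\lambda_k-\lambda_r$. Let $q_k=1-Q_{kk}$ for $k\le r$ and $q_k=Q_{kk}$ for $k>r$. Because $\sum_{k\le r}q_k=\sum_{k>r}q_k$,
$$
4\mathcal E_Q=\sum_k|\lambda_k^2-\lambda_r^2|\,q_k-\operatorname{tr}\big(YQY(I-Q)\big).
$$
The last trace equals $\frac12\sum_{k\ne l}(d_k-d_l)^2Q_{kl}^2$. It is at most $2\sum_kd_k^2q_k$, since $\sum_{l\ne k}Q_{kl}^2=Q_{kk}(1-Q_{kk})\le q_k$. Also $|\lambda_k^2-\lambda_r^2|=2\lambda_r|d_k|\pm d_k^2$. Hence
$$
\Big|\mathcal E_Q-\frac{\lambda_r}2\sum_k|d_k|q_k\Big|\le\sum_kd_k^2q_k .
$$

**Expression through $B$**: The matrix $Q$ projects onto the columns of $\binom{I}{B}$. So the $q_k$ are the diagonal entries of $B^\top B(I+B^\top B)^{-1}$ and of $B(I+B^\top B)^{-1}B^\top$. As $\dot B_{ij}=-(|d_{r+i}|+|d_{r+j}|)B_{ij}$, this gives $\sum_k|d_k|q_k=h$. Each $q_k$ is at most the squared norm of the corresponding column or row of $B$, so $\sum_kd_k^2q_k\le\|\dot B\|_F^2$. Finally, $h\ge(\lambda_r-\lambda_{r+1})\sum_{k>r}q_k$, which gives the second bound. ∎

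### B. Random data and initialization

We consider two data models. In both, the independent entries of $X$ are i.i.d. with a fixed symmetric sub-Gaussian law of variance one.

- **(S) Sample covariance.** $Y=XX^\top/m$, where $X\in\mathbb R^{n\times m}$ and $\phi=n/m$ converges to a point of $(0,1)$.
- **(W) Shifted Wigner.** $Y=\beta I+X/\sqrt n$, where $X$ is a symmetric matrix and $\beta>2$.

The initialization is $U_0=\sqrt{\alpha/n}\,\Xi$ for a constant $\alpha>0$. The matrix $\Xi$ is independent of $Y$, and its entries are i.i.d. with a fixed centered sub-Gaussian law of variance one.

Model (S) also describes a two-layer network with $r$ neurons $x\mapsto(u^\top x)^2-\|u\|^2$ that learns a random teacher with $m$ such neurons. Indeed, $\mathbb E(x^\top Ax-\operatorname{tr}A)^2=2\|A\|_F^2$ for symmetric $A$ and standard Gaussian $x$.

Let $\mu$ be the Marchenko–Pastur law of ratio $\phi$ in (S), and the semicircle law centered at $\beta$ in (W). Its support is an interval $[a,b]$ with $a>0$. Its density vanishes like a square root at both ends, and near $b$ it is asymptotic to $\pi^{-1}\sigma^{-3/2}\sqrt{b-\lambda}$. Here $\sigma=\sqrt\phi\,(1+\sqrt\phi)^{4/3}$ in (S) and $\sigma=1$ in (W).

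### C. Results from random matrix theory

We use the following published results. The first four hold in both models.

**(F1) Rigidity** [15], [16]. For each $\delta>0$, whp the spectrum lies within $n^{-2/3+\delta}$ of $[a,b]$, and $|\#\{i:\lambda_i\ge x\}-n\mu([x,\infty))|\le n^\delta$ for all $x$.

**(F2) Isotropic law** [17]. For deterministic unit vectors $v,w$, with probability $1-O(n^{-3})$,
$$
\Big|v^\top(Y-z)^{-1}w-v^\top w\int\frac{d\mu(\lambda)}{\lambda-z}\Big|\le n^{-1/4}
$$
for all $z$ whose distance from $[a,b]$ lies in $[n^{-1/10},a/2]$. The integral is bounded uniformly in $z$.

**(F3) Edge universality** [18], [19]. The sequence $\big(n^{2/3}(\lambda_i-b)/\sigma\big)_{i\ge1}$ converges in finite-dimensional distributions to the points $\mathfrak a_1>\mathfrak a_2>\cdots$ of the Airy$_1$ point process.

**(F4) High moments** [18], [19], [20]. Let $\hat Y=I-(bI-Y)/\ell$, where $\ell=b$ in (S) and $\ell=2$ in (W). Let $\hat\mu$ be the corresponding image of $\mu$. For even $p\asymp n^{2/3}$, we have $\mathbb E\operatorname{tr}\hat Y^p=O(1)$. If $p\to\infty$ and $p=o(n^{2/3})$, then $\operatorname{tr}\hat Y^p$ has variance $O(1)$ and mean $n\int x^pd\hat\mu+o(np^{-3/2})$.

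**(F5) Bulk gaps in (W).** Let $r/n\to\rho\in(0,1)$ and $\mu([\lambda_*,\infty))=\rho$. Let $\varrho_*$ be the density of $\mu$ at $\lambda_*$. Then $\big(n\varrho_*(\lambda_{r+i}-\lambda_r)\big)_i$ converges in finite-dimensional distributions to the unit-density Sine$_1$ process seen from a typical point [21]. Moreover, $\max_i\mathbb P(\lambda_i-\lambda_{i+1}\le u/n)=O(u)$ uniformly for $u\ge1/n$ [22].

**(F6) Hard edge.** For $r=n$, let $\xi_1^n\le\xi_2^n\le\cdots$ be the eigenvalues of $n\,\Xi\Xi^\top$. They converge in finite-dimensional distributions to a sequence $(\xi_j)$ that does not depend on the entry law [23], [24], and $\mathbb P(\xi_1>y)=e^{-y/2-\sqrt y}$ [25]. Applying [26] to $n+1-j$ columns of $\Xi$ gives $\mathbb P(\xi^n_j\le u^2j^2/4)\le(Cu)^j+e^{-cn}$ for constants $c,C>0$. In particular, $\max_jj^2/\xi^n_j=O_P(1)$.

## III. Main results: Limit Laws for the Halting Time

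We first prove a theorem for general data, which converts local eigenvalue statistics into a limit law for $T$. We then treat fixed, proportional and full width in turn.

### A. Halting time under a general spectrum

Let $\Delta$ be the typical eigenvalue spacing near $\lambda_r$. At times of order $1/\Delta$, only the entries of $B$ with bounded indices matter. We therefore need the law of a corner of $Z_2Z_1^{-1}$.

Suppose $Z$ has i.i.d. centered Gaussian entries, and fix $l\le r$. Let the columns of $O$ be an orthonormal basis of the kernel of the first $r-l$ rows of $Z_1$, and let $Z'$ consist of its last $l$ rows. The last $l$ columns of $Z_2Z_1^{-1}$ equal $(Z_2O)(Z'O)^{-1}$. They have the law of $G'G^{-1}$, where $G$ and $G'$ are independent standard Gaussian matrices and $G$ is $l\times l$. This law does not depend on $r$.

Kolmogorov's theorem now gives an infinite array $(\mathsf C_{ij})_{i\ge1,\,j\le0}$ with these corners. It is the real version of a construction of Pickrell [14]. Each entry is standard Cauchy, and $\sum_i\mathsf C_{i0}^2=\infty$ almost surely. For fixed $r$ we keep only the columns $j\ge1-r$.

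Given a strictly decreasing sequence $(x_i)$ with $x_0=0$, independent of $\mathsf C$, define
$$
\mathsf C(s)_{ij}=\mathsf C_{ij}\,e^{-s(x_j-x_i)},\qquad H(s)=-\tfrac12\tfrac d{ds}\log\det\big(I+\mathsf C(s)^\top\mathsf C(s)\big). \tag{5}
$$

**Theorem 3** (Halting time under a general spectrum). *Let $Y$ be any random symmetric matrix, independent of $\Xi$, whose spectrum lies whp in a fixed interval $[c_0,c_1]\subset(0,\infty)$. Let $r$ be fixed or tend to infinity, with $n-r\to\infty$. Let $\Delta>0$ be deterministic with $\Delta\log n\to0$, and put $x_i^n=(\lambda_{r+i}-\lambda_r)/\Delta$. Assume that:*

- *(A1) $\lambda_r$ converges in probability to a constant $\lambda_*$, and $(x^n_i)$ converges in finite-dimensional distributions to a strictly decreasing sequence $(x_i)$;*
- *(A2) $S_n(s):=\sum_ie^{-s|x_i^n|}=O_P(1)$ for every $s>0$;*
- *(A3) either $\Xi$ is Gaussian, or $r$ is fixed and $\max_{i,k}|\Phi_{ik}|=o_P(1)$.*

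*Then $H$ is almost surely a decreasing bijection of $(0,\infty)$. With $\theta_n=2\varepsilon/(\lambda_*\Delta)$,*
$$
\Delta T\Rightarrow H^{-1}(\theta)\quad\text{if }\theta_n\to\theta\in(0,\infty),\qquad\quad \frac{2\Delta T}{\log(1/\theta_n)}\Rightarrow\frac1{x_0-x_1}\quad\text{if }\theta_n\to0 .
$$

*Proof.* Let $B_n(s)=B(s/\Delta)$, padded with zeros, and let $H_n(s)=h(s/\Delta)/\Delta$. Since $B$ does not depend on the scale of $Z$, we take $Z=\Phi^\top\Xi$.

**Convergence of corners**: If $\Xi$ is Gaussian, then $Z$ is standard Gaussian and independent of $Y$. In the other case of (A3), apply Lindeberg's theorem conditionally on $Y$. Any fixed number of rows of $Z$ then converges to a standard Gaussian matrix independent of $(x_i)$, and $\|Z_1^{-1}\|=O_P(1)$. In both cases the finite corners of $(B_n(s),B_n'(s))$ converge in distribution to those of $(\mathsf C(s),\mathsf C'(s))$.

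**Bounds on the remaining entries**: Whp $|B_n(0)_{ij}|\le\chi_nw_{ij}$ for all $i,j$, where $\chi_n=O_P(1)$ and $\mathbb E[w_{ij}^{1/2}\mid Y]=O(1)$. In the Gaussian case, $w_{ij}$ is the modulus of a Cauchy variable. In the other case, it is the norm of row $r+i$ of $Z$.

Fix $s>0$, and sum over the pairs with $\max\{i,|j|\}\ge k$. Since $x_j^n-x_i^n=|x_i^n|+|x_j^n|$,
$$
\sum\big(|B_n(s)_{ij}|+|B_n'(s)_{ij}|\big)^{1/2}\le O(\chi_n^{1/2})\sum w_{ij}^{1/2}e^{-s(|x_i^n|+|x_j^n|)/4}.
$$
Given $Y$, the last sum has mean
$$
O\Big(S_n(s/4)\,S_n(s/8)\,\exp\big(-\tfrac s8\min_{|i|\ge k}|x_i^n|\big)\Big).
$$
By (A1) and (A2), almost surely $\sum_ie^{-s|x_i|}<\infty$ for all $s>0$, so $|x_i|\to\infty$ as $|i|\to\infty$. The conditional mean therefore tends to zero in probability as $n\to\infty$ and then $k\to\infty$.

The same estimate applies to $\mathsf C$. Using $\|y\|_2\le(\sum_i|y_i|^{1/2})^2$, we conclude that $\mathsf C(s)$ and $\mathsf C'(s)$ are Hilbert–Schmidt for all $s>0$, and that $(B_n(s),B_n'(s))\Rightarrow(\mathsf C(s),\mathsf C'(s))$ in that norm. The last expression in (3) is continuous in this pair. Hence $H_n(s)\Rightarrow H(s)$.

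**Shape of $H$**: By the Cauchy–Binet formula, the determinant in (5) equals
$$
\sum_{|I|=|J|<\infty}\det(\mathsf C_{IJ})^2\exp\Big(-2s\Big(\sum_{j\in J}x_j-\sum_{i\in I}x_i\Big)\Big).
$$
Its logarithm is smooth and strictly convex, and tends to $0$ as $s\to\infty$. It tends to $\infty$ as $s\to0$ because $\sum_i\mathsf C_{i0}^2=\infty$. So $H$ decreases continuously and strictly from $\infty$ to $0$.

**The case $\theta_n\to\theta$**: Whp $s_{\min}(U_0)\ge n^{-2}$. This follows from (F6) in the Gaussian case and from the law of large numbers for fixed $r$. For $s$ bounded away from zero, Lemma 2 then gives
$$
\frac{2\mathcal E(s/\Delta)}{\lambda_r\Delta}=H_n(s)+O\big(\Delta\|B_n'(s)\|_F^2+n^5\Delta^{-1}e^{-2c_0s/\Delta}\big). \tag{6}
$$
For fixed $s$ the error is $o_P(1)$. By (1), $\mathbb P(\Delta T\le s)\to\mathbb P(H(s)\le\theta)$ whenever $s$ is not an atom of $H^{-1}(\theta)$. This proves the first limit.

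**The case $\theta_n\to0$**: Fix $u>0$, and set $s=\frac u2\log(1/\theta_n)$ and $g_n=x_0^n-x_1^n$. Every entry of $B_n$ and $B_n'$ decays at rate at least $g_n$. Comparing with time $1$ shows that both matrices have Frobenius norm $O_P(e^{-g_ns})$. Thus $e^{2g_ns}H_n(s)=O_P(1)$.

The entry $B_n(s)_{10}$ decays at rate exactly $g_n$. Both $g_n$ and $B_n(0)_{10}$ have almost surely nonzero limits in distribution. The second bound in (4) therefore gives $1/(e^{2g_ns}H_n(s))=O_P(1)$.

The error in (6) is $o_P(e^{-2g_ns})$, so
$$
\log\big(\mathcal E(s/\Delta)/\varepsilon\big)=(1-ug_n)\log(1/\theta_n)+O_P(1).
$$
By (1), $\mathbb P(\Delta T\le s)\to\mathbb P(1/(x_0-x_1)\le u)$ at every continuity point $u$. ∎

The theorem places no lower limit on the tolerance. It also shows where the randomness comes from. When $\varepsilon\asymp\Delta$, both the initialization and the whole local spectrum enter the limit. When $\varepsilon\ll\Delta$, only one gap remains.

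### B. Halting time at fixed width

Throughout this subsection, $\Delta=\sigma n^{-2/3}$. At times $t\ll1/\Delta$, about $nt^{-3/2}$ eigenvalues lie within $1/t$ of the edge, and the loss averages over them. The following lemma shows that these eigenvalues fluctuate less than their overlaps with the initialization.

We will use an elementary consequence of Taylor's formula. Suppose random functions converge pointwise in probability on an interval to a smooth function, and their second derivatives are uniformly $O_P(1)$. Then their first derivatives also converge in probability.

**Lemma 4.** *In models (S) and (W), $\operatorname{tr}e^{-s(bI-Y)/\Delta}=O_P(1)$ for every $s>0$. Moreover, let $t\to\infty$ be deterministic with $t\Delta\to0$, and set*
$$
V=2t(bI-Y),\qquad \nu=\pi^{-1}(2t\Delta)^{-3/2}.
$$
*Then $V\succeq-I$ whp, and the following hold.*

*(a) For $u>0$ and integers $k\ge0$, $\nu^{-1}\operatorname{tr}V^ke^{-uV}\to\int_0^\infty v^{k+1/2}e^{-uv}dv$ in probability.*

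*(b) The traces of $Ve^{-V}$, $Y^{-1}e^{-V}$ and $Y^{-1}Ve^{-V}$ are within $o_P(\sqrt\nu)$ of deterministic numbers.*

*Proof.* Let $n^{3/5}\lesssim\tau\lesssim n^{2/3}$, and let $p$ be an even integer nearest to $\ell\tau$. We claim that
$$
\operatorname{tr}e^{-\tau(bI-Y)}=\tfrac12\operatorname{tr}(\hat Y^p+\hat Y^{p+1})+o_P(1). \tag{7}
$$
Eigenvalues of $\hat Y$ with modulus below $1-n^{-0.59}$ contribute $o(1)$ in total to each side. By (F1), there are whp $O(n^{0.12})$ others. Each contributes to the difference at most $O(n^{-1/2})$ times $\max\{1,\|\hat Y\|^p,e^{\tau(\lambda_1-b)}\}$. This maximum is $O_P(1)$ by (F3), applied also to $-X$ in (W). This proves (7).

The first assertion now follows from (F4). The bound on $V$ follows from (F3). For (a) and (b), we may pass to subsequences and consider two cases.

Suppose $t\le n^{3/5}$, so that $\sqrt\nu\gtrsim n^{1/20}$. Each trace has the form $\operatorname{tr}f(Y)$, where $f$ has supremum and total variation $O(1)$ on $[a/2,b+1/t]$. By (F1), it equals $n\int f\,d\mu+O(n^{1/40})$ whp. This proves (b), and (a) follows from the density of $\mu$ near $b$.

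Suppose $t>n^{3/5}$, and let $L(u)=\operatorname{tr}e^{-uV}$. By (7) and (F4), $L(u)/\nu\to\Gamma(3/2)u^{-3/2}$ in probability. All derivatives of $L$ are $O_P(\nu)$ on compact subsets of $(0,\infty)$. The limit may therefore be differentiated repeatedly, which gives (a).

Also by (7) and (F4), $L(u_n)$ is within $O_P(1)$ of a deterministic number for any deterministic $u_n\to1$. With $\eta=\nu^{-1/3}$,
$$
\operatorname{tr}Ve^{-V}=\frac{L(1-\eta)-L(1+\eta)}{2\eta}+O_P(\nu\eta^2),
$$
which is within $O_P(\nu^{1/3})$ of a deterministic number. In the other two traces, replacing $Y^{-1}$ by $b^{-1}I$ costs $O_P(\nu/t)=o_P(1)$. This proves (b). ∎

**Theorem 5** (Universality at fixed width). *Consider model (S) or (W), with $r$ fixed and $\varepsilon\to0$. Let $\theta_n=2\varepsilon/(b\Delta)$.*

*(i) If $\theta_n\to\infty$, any median $t_n$ of $T$ satisfies $t_n\sim3rb/(8\varepsilon)$, and*
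$$
\frac{T-t_n}{\kappa_nt_n}\Rightarrow\mathcal N(0,1),\qquad \kappa_n^2=\frac{5\sqrt\pi}{3r}\Big(\frac{3r}{4\theta_n}\Big)^{3/2}.
$$

*(ii) If $\theta_n\to\theta\in(0,\infty)$, then $\Delta T\Rightarrow H^{-1}(\theta)$, where $H$ is given by (5) with $x_i=\mathfrak a_{r+i}-\mathfrak a_r$.*

*(iii) If $\theta_n\to0$, then $2\Delta T/\log(1/\theta_n)\Rightarrow1/(\mathfrak a_r-\mathfrak a_{r+1})$.*

*Proof.* For (ii) and (iii), we check the assumptions of Theorem 3. Fact (F3) gives (A1). Lemma 4 gives (A2), because
$$
S_n(s)\le r+e^{s(b-\lambda_r)/\Delta}\operatorname{tr}e^{-s(bI-Y)/\Delta}.
$$
For (A3), take $\eta=n^{-1/10}$ in (F2). Whp, for all $i$ and $k$,
$$
\Phi_{ik}^2\le\eta\operatorname{Im}\big[(Y-\lambda_k-\mathrm i\eta)^{-1}\big]_{ii}=O(\eta).
$$
The rest of the proof concerns (i). Let $t$, $V$ and $\nu$ be as in Lemma 4.

**Rewrite the loss with $r\times r$ matrices**: For $u\in[\frac12,2]$, let $N=\frac n\alpha I-\Xi^\top Y^{-1}\Xi$ and
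$$
K=\Xi^\top Y^{-1}e^{-uV}\Xi+e^{-2utb}N,\qquad M=\Xi^\top Ve^{-uV}\Xi,\qquad D=\Xi^\top Y^{-1}Ve^{-uV}\Xi+2tb\,e^{-2utb}N .
$$
By (2), $W(ut)=e^{-uV/2}\,\Xi K^{-1}\Xi^\top e^{-uV/2}$. We also have $bK-\Xi^\top e^{-uV}\Xi=D/(2t)$. Substituting into $4\mathcal E=\sum_{i\le r}\lambda_i^2-2\operatorname{tr}YW+\operatorname{tr}W^2$ yields
$$
4t\,\mathcal E(ut)=\operatorname{tr}(K^{-1}M)+\frac1{4t}\operatorname{tr}\big((K^{-1}D)^2\big)+t\sum_{i\le r}(\lambda_i^2-b^2). \tag{8}
$$
By (F3), the last term is $O_P(t\Delta)=o_P(\nu^{-1/2})$.

For a symmetric matrix $A$ determined by $Y$, write $\mathcal Q(A)=\Xi^\top A\,\Xi-\operatorname{tr}(A)I$. A conditional variance bound gives $\mathcal Q(A)=O_P(\|A\|_F)$. Together with (F1), this shows that $N$ is a deterministic multiple of $I$ of size $O(n)$, plus $O_P(\sqrt n)$. Since $n=O(\nu t^{3/2})$ and $t\to\infty$, each term containing $N$ is a deterministic multiple of $I$ of size $o(\nu)$, plus $o_P(\sqrt\nu)$. The same holds for its derivatives in $u$.

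**Leading order and slope**: Lemma 4(a) gives, in probability,
$$
K/\nu\to b^{-1}\Gamma(\tfrac32)u^{-3/2}I,\qquad M/\nu\to\Gamma(\tfrac52)u^{-5/2}I .
$$
For $v\ge-1$ and $u\in[\frac12,2]$, we have $|v|^ke^{-uv}=O(e^{-v/4})$ and $e^{-2v}=O(e^{-uv})$. Hence, uniformly in $u$, the matrices $K,M,D$ and their first two derivatives are $O_P(\nu)$, and $K^{-1}=O_P(1/\nu)$. It follows from (8) that
$$
t\,\mathcal E(ut)\to\frac{3rb}{8u},\qquad \sup_u\Big|\frac{d^2}{du^2}t\,\mathcal E(ut)\Big|=O_P(1),\qquad \frac d{du}\Big|_{u=1}t\,\mathcal E(ut)\to-\frac{3rb}8, \tag{9}
$$
where the limits hold in probability.

The choice $t=3rb/(8\varepsilon)$ is admissible, since $t\to\infty$ and $t\Delta=3r/(4\theta_n)\to0$. For this choice, (1) and (9) give $T/t\to1$ in probability. Thus $t_n\sim3rb/(8\varepsilon)$, and from now on we take $t=t_n$.

**Gaussian fluctuation of the loss**: At $u=1$, Lemma 4(b) shows that $K,M,D$ differ from deterministic multiples of $I$ by, respectively,
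$$
b^{-1}\mathcal Q(e^{-V})+o_P(\sqrt\nu),\qquad \mathcal Q(Ve^{-V})+o_P(\sqrt\nu),\qquad O_P(\sqrt\nu).
$$
For $K$ we used $\|(Y^{-1}-b^{-1}I)e^{-V}\|_F=O_P(\sqrt\nu/t)$. Expanding (8) to first order gives a deterministic $c_n$ such that
$$
4t\,\mathcal E(t)=c_n+\frac{b}{\nu\,\Gamma(3/2)}\operatorname{tr}\mathcal Q(A)+o_P(\nu^{-1/2}),\qquad A=(V-\tfrac32I)e^{-V}.
$$
Here $\|A\|=O_P(1)$. By Lemma 4(a), $\|A\|_F^2/\nu\to\frac{15}{16}2^{-3/2}\Gamma(\frac32)$ in probability.

The diagonal of $A$ is negligible. Indeed, with $\eta=\max\{1/t,n^{-1/10}\}$, we have $|A|\preceq O(\eta)\operatorname{Im}(Y-b-\mathrm i\eta)^{-1}$ whp. So (F2) gives $\max_i|A_{ii}|=O(\eta)$ whp, and
$$
\sum_iA_{ii}^2\le\max_i|A_{ii}|\operatorname{tr}|A|=o_P(\nu).
$$

For the off-diagonal part, we use de Jong's theorem [27]. If $A^\circ$ is symmetric with zero diagonal and $\|A^\circ\|/\|A^\circ\|_F\to0$, then $z^\top A^\circ z/(\sqrt2\|A^\circ\|_F)\Rightarrow\mathcal N(0,1)$ for a column $z$ of $\Xi$. We apply this conditionally on $Y$ to the $r$ independent columns. Dividing by $4t\varepsilon\to3rb/2$, the asymptotic variance becomes
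$$
\frac{4}{9r^2}\cdot\frac{2r\cdot\frac{15}{16}2^{-3/2}}{\nu\,\Gamma(3/2)}=\frac{5\sqrt\pi}{3r}(t\Delta)^{3/2}\sim\kappa_n^2 .
$$
Consequently $\mathcal E(t_n)/\varepsilon=c_n'+\kappa_nG_n$, where $c_n'$ is deterministic and $G_n\Rightarrow\mathcal N(0,1)$.

**From the loss to the halting time**: Since $t_n$ is a median, each of the events $\mathcal E(t_n)\le\varepsilon$ and $\mathcal E(t_n)\ge\varepsilon$ has probability at least $\frac12$. This forces $c_n'=1+o(\kappa_n)$. By (9), for each fixed $x$,
$$
\mathcal E\big(t_n(1+x\kappa_n)\big)/\varepsilon=1+\kappa_n\big(G_n-x+o_P(1)\big).
$$
Part (i) now follows from (1). ∎

Every sequence $\varepsilon\to0$ has a subsequence in one of the three cases, so the theorem leaves no intermediate regime. None of the limits depends on the entry laws, on $\alpha$, or on the choice between (S) and (W).

The law in (ii) is neither degenerate nor Gaussian. To see this, write $\mathsf C=G'G^{-1}$ with $G$ of size $r\times r$. Then $H(s)$ is at most $\|G^{-1}\|^2$ times a finite variable independent of $G$. Hence the positive variable $H^{-1}(\theta)$ lies below any $s>0$ with positive probability.

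### C. Halting time at proportional width

When $r$ is proportional to $n$, the eigenvalue $\lambda_r$ lies in the bulk, where the spacing is of order $1/n$.

**Theorem 6** (Universality at proportional width). *Consider model (W), with Gaussian $\Xi$ and $r/n\to\rho\in(0,1)$. Let $\lambda_*$ and $\varrho_*$ be as in (F5). Then both limits of Theorem 3 hold with $\Delta=1/(n\varrho_*)$, where $(x_i)$ is the Sine$_1$ process seen from a typical point.*

*Proof.* Facts (F1) and (F5) give (A1), so only (A2) needs checking. If $|x^n_k|\le\sqrt k/2$, then at least half of the $k$ gaps between $x_0^n$ and $x_k^n$ are at most $k^{-1/2}$. By (F5) and Markov's inequality, this has probability $O(k^{-1/2})$. The same holds for $x^n_{-k}$.

Let $k_0$ be a power of two, and sum over the powers of two $k\ge k_0$. With probability $1-O(k_0^{-1/2})$, we get $|x_i^n|\ge\sqrt{|i|}/3$ for all $|i|\ge k_0$. On this event $S_n(s)\le2k_0+\sum_{i\in\mathbb Z}e^{-s\sqrt{|i|}/3}$, which proves (A2). ∎

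### D. Halting time at full width

When $r=n$, GF does not have to separate neighboring eigenvalues. It is delayed instead by the directions in which $U_0$ is nearly singular. Besides $T$, we consider the spectral-norm halting time
$$
T'=\inf\{t\ge0:\|Y-W(t)\|\le2\sqrt\varepsilon\},
$$
whose limit law is elementary.

**Theorem 7** (Universality at full width). *Consider model (S) or (W), with $r=n$, $\varepsilon\to0$ and $\log(1/\varepsilon)\le n^{1/20}$. Let $\psi(t)=\int\lambda e^{-2t\lambda}d\mu$, and define $t_n$ by $n^2\psi(t_n)/\alpha=2\sqrt\varepsilon/a$. Then $t_n\sim\frac1{2a}\log(n^2/\sqrt\varepsilon)$, and*
$$
2a(T-t_n)\Rightarrow\tfrac12\log\sum_{j\ge1}\xi_j^{-2},\qquad \mathbb P\big(2a(T'-t_n)\le x\big)\to\exp\big(-\tfrac12e^{-x}-e^{-x/2}\big).
$$

*Proof.* We have $\psi(t)\asymp t^{-3/2}e^{-2ta}$ as $t\to\infty$. This gives the asymptotics of $t_n$, and in particular $t_n=O(n^{1/20})$. Fix $x$ and put $t=t_n+x/(2a)$. The probability measure proportional to $\lambda e^{-2t_n\lambda}d\mu$ concentrates at $a$, so $\psi(t)/\psi(t_n)\to e^{-x}$.

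**Rewrite the residual**: Let $v_j$ be orthonormal eigenvectors for the eigenvalues $\xi_j^n$, and set $w_j=\psi(t)^{-1/2}Y^{1/2}e^{-tY}v_j$. Whp $\Xi$ is invertible. Inverting (2) gives $Y-W=Y^{1/2}R(I+R)^{-1}Y^{1/2}$, where
$$
R(t)=e^{-tY}\big(Y^{1/2}W(0)^{-1}Y^{1/2}-I\big)e^{-tY}=\frac{n^2\psi(t)}\alpha\sum_j\frac{w_jw_j^\top}{\xi_j^n}-e^{-2tY}. \tag{10}
$$

**The vectors $w_j$ are nearly orthonormal**: Condition on $\Xi$, and apply (F2) to all pairs $v_j,v_l$. Cauchy's formula on the contour at distance $1/t$ from $[a,b]$ shows that whp, for all $j,l$ and $0\le k\le3$,
$$
v_j^\top Y^ke^{-2tY}v_l=\delta_{jl}\int\lambda^ke^{-2t\lambda}d\mu+O(n^{-1/4}e^{-2ta}).
$$
The error is $o(\psi(t))$. Hence, uniformly in $j$ and $l$,
$$
w_j^\top w_l=\delta_{jl}+o(1),\qquad \|(Y-aI)w_j\|=o(1),\qquad \operatorname{tr}e^{-2tY}=O(\sqrt\varepsilon/n).
$$

**Norms of the residual**: By (F6), $\sum_j1/\xi_j^n=O_P(1)$. So $R$ has trace norm $O_P(\sqrt\varepsilon)$, and in trace norm
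$$
\frac{Y-W(t)}{2\sqrt\varepsilon}=\frac{aR(t)}{2\sqrt\varepsilon}+o_P(1)=e^{-x}\sum_j\frac{w_jw_j^\top}{\xi_j^n}+o_P(1).
$$
The last sum has the same eigenvalues as the Gram matrix of the vectors $w_j/\sqrt{\xi_j^n}$. This Gram matrix is within $o_P(1)$ of $\mathrm{diag}(1/\xi_j^n)$ in Frobenius norm. Therefore
$$
\frac{\mathcal E(t)}\varepsilon=e^{-2x}\sum_j(\xi_j^n)^{-2}+o_P(1),\qquad \frac{\|Y-W(t)\|}{2\sqrt\varepsilon}=\frac{e^{-x}}{\xi_1^n}+o_P(1).
$$
The limit for $T$ follows from (1) and (F6), whose last bound controls the tail of the series.

For $T'$ we must also exclude earlier crossings. Let $\zeta=\lambda_{\max}(R(t))$, which is positive whp. For $t'\le t$, (10) gives $R(t)=e^{-(t-t')Y}R(t')e^{-(t-t')Y}$, so $\lambda_{\max}(R(t'))\ge\zeta$. Thus
$$
\min_{t'\le t}\|Y-W(t')\|\ge\frac{\lambda_n\zeta}{1+\zeta}=2\sqrt\varepsilon\Big(\frac{e^{-x}}{\xi_1^n}+o_P(1)\Big).
$$
It follows that $\mathbb P(T'\le t)\to\mathbb P(\xi_1\ge e^{-x})$, and (F6) evaluates this probability. ∎

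The limit for $T'$ is the law of the maximum of two independent Gumbel variables.

### E. Remarks on other settings

*1) Other data:* With Gaussian initialization, Theorem 3 depends on the data only through the eigenvalues. It therefore applies to any ensemble with spectrum in a fixed positive interval for which (A1) and (A2) can be verified. Theorem 6 is restricted to (W) only because we quote (F5) for that model.

*2) Normalization:* The experiments in [1] standardize by the empirical mean and variance. Our theorems give convergence in distribution under deterministic centering and scaling. We do not claim convergence of moments.

## IV. Conclusion

We have proved that the halting time of GF on random matrix factorization has universal fluctuations. At fixed width, the limit is Gaussian, a functional of the Airy process, or a reciprocal gap, according to how the tolerance compares with the eigenvalue spacing. At proportional width the sine process replaces the Airy process, and at full width the law is of Gumbel type.

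Gradient descent with a constant step size is not covered by our proofs, and neither is proportional width with $\varepsilon\gg1/n$. The limit laws for the deep networks and the three-spin model of [1] also remain to be identified.
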